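# Score-aware prediction-powered inference for all contrasts at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-aware prediction-powered inference for generalized linear models imputes one scalar per unit and tunes this imputation by the trace of the asymptotic covariance. Confidence intervals, however, concern individual coefficients and contrasts. We ask what trace tuning guarantees for these, and whether one imputation can serve them all. We determine the attainable covariance matrices exactly, through an inequality for the matrix geometric mean. With $p$ coefficients, the variance of a contrast can be $(1+\sqrt p)^2/4$ times its labelled-only value even under the best weighting of the trace, and preventing this by retuning can cost the entire gain. The conflict disappears when the imputation is divided by a suitable quadratic form in the covariates. A single imputation of this kind dominates the optimal matrix-tuned estimator in every contrast, and its worst-case gain equals that of the oracle for every monotone criterion. A one-pass recursion attains the dominance up to an error of order $m^{-1/2}$ from $m$ labels, with no smoothness condition on the regression function.

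## 1 Introduction

Prediction-powered inference (PPI) combines a small labelled sample with a large sample for which only covariates and an external prediction are available (Angelopoulos et al., 2023a). Its efficiency depends on how well the unobserved score is predicted. In a generalized linear model (GLM), the score is the covariate vector times a scalar residual, and so is the optimal predicted score (Ji et al., 2025). We call a predicted score of this form *score-aware*. It amounts to imputing one outcome per unit.

Two kinds of tuning are in use. The first keeps this form and minimizes the trace of the asymptotic covariance. It includes PPI++ (Angelopoulos et al., 2023b) and the score-aware nonparametric (SAN) estimator of Lu et al. (2026), who prove that the trace does not exceed its labelled-only value. The second abandons the form and multiplies a feature vector by a diagonal matrix (Miao et al., 2025) or a full matrix (Chen and Chen, 2000; Gan et al., 2024; Ji et al., 2025; Zhang et al., 2026). Full matrix tuning protects every contrast. It also attains the generalized method of moments bound for the supplied features, which is the current first-order benchmark (Chen et al., 2026). We ask how far a contrast can suffer under the first kind of tuning, and whether the score-aware form is to blame.

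This paper makes three contributions. First, we characterize the covariance matrices that SAN can have, and find the exact trade-off between total gain and worst-case harm within its class. Second, we show that a finite-dimensional family of ratios yields a score-aware estimator that dominates matrix tuning in the positive semidefinite order. The improvement is nonzero unless the matrix-tuned score is already score-aware, and the resulting guarantee is the best possible. Third, we give a feasible estimator with a finite-sample error bound and valid Wald inference.

Several ingredients come from other work. Section 3 uses an extremal property of the geometric mean (Ando, 1979). The balance conditions of Section 4 are a one-sided matrix form of degree-two multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022b). The idea that such conditions let one predictor serve many losses is due to Gopalan et al. (2022a), and comparison with the law that a predictor simulates is due to Dwork et al. (2021). Related fixed-point arguments appear in Mansour et al. (2008) and Foster and Hart (2021). Our recursion is an instance of approachability (Blackwell, 1956) in conic form (Grand-Clément and Kroer, 2021), and is close to defensive forecasting (Vovk et al., 2005). Calibration was applied to PPI for a scalar mean by van der Laan and van der Laan (2026). In that setting there are no competing contrasts.

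We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $a^{\otimes2}=aa^\top$, and $\succeq$ for the positive semidefinite order. The matrix $[M]_+$ is obtained from a symmetric $M$ by setting its negative eigenvalues to zero. For $\Sigma\succ0$ and $R\succeq0$, the geometric mean is
$$
\Sigma\#R=\Sigma^{1/2}(\Sigma^{-1/2}R\Sigma^{-1/2})^{1/2}\Sigma^{1/2}.
$$
All proofs are in the Supplementary material.

## 2 Prediction-powered estimation of GLM coefficients

### 2.1 Data and target

Let $\tilde X=(1,X^\top)^\top\in\mathbb R^p$ with $p\ge2$, let $f$ be the external prediction, and put $Q=(f,X)$. The outcome $Y$ lies in a known closed interval $\mathcal Y$, possibly $\mathbb R$. We observe $n$ independent copies of $(Y,Q)$ and, independently, $N$ copies of $Q$. The sample means are $\mathbb E_n$ and $\mathbb E_N$, and $\rho_n=n/(n+N)\to\rho\in[0,1)$.

The working GLM has a canonical link and cumulant function $A$, and may be misspecified. The target $\theta^*$ solves $E[\tilde X\{Y-A'(\tilde X^\top\theta)\}]=0$. Write
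$$
\mu=A'(\tilde X^\top\theta^*),\quad r=Y-\mu,\quad \psi=\tilde Xr,\quad J=E\{A''(\tilde X^\top\theta^*)\tilde X\tilde X^\top\},\quad L=J^{-1}\tilde X .
$$
The labelled-only estimator $\hat\theta_{\rm lab}$ has asymptotic covariance $\Sigma_{\rm lab}=\operatorname{cov}(Lr)$. We assume throughout that $J$ and $\Sigma_{\rm lab}$ are nonsingular, and that $\psi$ and all predicted scores and features are square integrable.

### 2.2 Trace tuning and matrix tuning

Let $\hat J$ be the labelled-sample estimate of $J$. A predicted score $h(Q)\in\mathbb R^p$ defines the estimator $\hat\theta_{\rm lab}+(1-\rho_n)\hat J^{-1}(\mathbb E_N-\mathbb E_n)h$. Its asymptotic covariance is
$$
\Sigma(h)=\rho\,\Sigma_{\rm lab}+(1-\rho)R(h),\qquad R(h)=J^{-1}\operatorname{cov}(\psi-h)J^{-1}. \tag{1}
$$
It therefore suffices to compare the matrices $R(h)$. For a score-aware $h=\tilde Xg(Q)$, we write $R_g=R(\tilde Xg)$. The oracle choice is $g^\circ=E(r\mid Q)$, which satisfies $R_{g^\circ}\preceq R(h)$ for all $h$.

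Lu et al. (2026) fit a GLM of $Y$ on $\{1,\tau(f),X\}$ for a given transformation $\tau$, which is the identity in linear regression. Let $S$ be its population fitted mean, let $b=(b_1,\dots,b_K)^\top$ be a B-spline basis of degree at least two, and put
$$
\mathcal V=\operatorname{span}\{\mu,b_1(S),\dots,b_K(S)\}.
$$
For $W\succ0$, let $g_W$ minimize $\operatorname{tr}(WR_g)$ over $g\in\mathcal V$. With $K$ fixed, SAN has covariance (1) with $h=\tilde Xg_W$ and $W=I_p$.

Matrix tuning starts from a feature vector $F(Q)\in\mathbb R^q$ whose span contains the constants. Let $h_{\rm mat}$ be the least squares projection of $\psi$ on $F$. It has mean zero, and $R(h_{\rm mat})\preceq R(HF)$ for every $p\times q$ matrix $H$. Our main example is $F_{\rm san}$, the vector of entries of $\tilde X\{\mu,b(S)^\top\}$. For this choice, $R(h_{\rm mat})\preceq R_g$ for all $g\in\mathcal V$. Appending $\tilde Xf$ covers PPI and PPI++ as well.

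## 3 The limits of trace tuning

### 3.1 Attainable covariance matrices

**Theorem 1.** *Fix $W\succ0$.*

*(i) For every law, the matrices $\Sigma=\Sigma_{\rm lab}$ and $R=R_{g_W}$ satisfy*
$$
\operatorname{tr}(WR)\le\operatorname{tr}\{W(\Sigma\#R)\}. \tag{2}
$$

*(ii) Conversely, let $\Sigma\succ0$ and $R\succeq0$ satisfy (2). For every spline degree and dimension, there is a sequence of bounded laws and knots for linear regression such that $E(Y\mid X)$ is linear, $\Sigma_{\rm lab}=\Sigma$ and $R_{g_W}\to R$.*

Part (i) holds for any finite-dimensional linear space of imputations, and hence also for unconstrained PPI++. The laws in part (ii) are one-way layouts with $p$ groups, in which the slope of $Y$ on $f$ and the noise level differ between groups.

**Corollary 1.** *Given $\Sigma_{\rm lab}=\Sigma$, the supremum of $(c^\top R_{g_W}c/c^\top\Sigma c)^{1/2}$ over laws, knots and $c\ne0$ is*
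$$
\frac12+\frac12\left\{\frac{\operatorname{tr}(W\Sigma)}{\lambda_{\min}(W\Sigma)}\right\}^{1/2}\ \ge\ \frac{1+\sqrt p}{2},
$$
*with equality if and only if $W$ is proportional to $\Sigma^{-1}$. For $W=I_p$, each coefficient satisfies*
$$
(R_{g_W})_{jj}^{1/2}\le\tfrac12\{\Sigma_{jj}^{1/2}+(\operatorname{tr}\Sigma)^{1/2}\},
$$
*and this bound is sharp when $\Sigma$ is diagonal.*

Thus the inflation under the unweighted trace is unbounded as $\Sigma$ varies, even for $p=2$. Standardizing the trace reduces the worst variance ratio to $\rho+(1-\rho)(1+\sqrt p)^2/4$.

### 3.2 The cost of protecting every contrast

A different criterion might be expected to remove the problem. To examine all criteria together, measure the total gain by $G(g)=p-\operatorname{tr}(\Sigma_{\rm lab}^{-1}R_g)$, and let $G_{\max}=\max_{g\in\mathcal V}G(g)$.

**Theorem 2.** *Let $\kappa\ge1$ and $t=\min\{1,\,2(\kappa-1)/(\sqrt p-1)\}$.*

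*(i) For every law, some $g\in\mathcal V$ satisfies $R_g\preceq\kappa^2\Sigma_{\rm lab}$ and $G(g)\ge t(2-t)G_{\max}$.*

*(ii) For every $\eta>0$, there is a bounded law for linear regression, with suitable knots, such that $G_{\max}\ge(p-\sqrt p)/2-\eta$ and*
$$
G(g)\le\{t(2-t)+\eta\}G_{\max}\quad\text{for all }g\in\mathcal V\text{ with }R_g\preceq\kappa^2\Sigma_{\rm lab}.
$$
*The law can be chosen so that $Q$ has a density.*

At $\kappa=1$ we have $t=0$. For large $p$, trace tuning can therefore remove nearly half of the total variance in a population where every harmless member of $\mathcal V$ removes almost none.

## 4 Ratio imputation

### 4.1 Dominance and optimality

We now keep the score-aware form but leave the linear space $\mathcal V$. Fix any feature vector $F$ as in Section 2.2. Call $g(Q)$ *balanced* if $\mu+g\in\mathcal Y$ and
$$
E\{(r-g)\tilde XF^\top\}=0,\qquad E\{(r-g)\,g\,\tilde X\tilde X^\top\}\succeq0. \tag{3}
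$$
The first condition matches the moments used by matrix tuning. The second prevents the imputation from overshooting in any direction. We measure the violation of (3) by
$$
\delta(g)^2=\|E\{(r-g)\tilde XF^\top\}\|^2+\big\|[-E\{(r-g)g\tilde X\tilde X^\top\}]_+\big\|^2 .
$$

**Proposition 1.** *For every $g$ and every $h=HF$ with mean zero,*
$$
R(h)-R_g\succeq E\{(Lg-J^{-1}h)^{\otimes2}\}-2(1+\|H\|)\,\delta(g)\,J^{-2}.
$$

The oracle $g^\circ$ is balanced, but estimating it is the multivariate regression problem that SAN was designed to avoid. The next theorem shows that a finite-dimensional family suffices, however irregular $g^\circ$ may be. For $\Lambda\in\mathbb R^{p\times q}$ and $M\succeq0$, define
$$
g_{\Lambda,M}=\operatorname{clip}\left(\frac{\tilde X^\top\Lambda F}{\tilde X^\top M\tilde X}\right), \tag{4}
$$
where clip denotes the nearest point of the interval $\mathcal Y-\mu$. When $\mathcal Y$ is bounded we allow a zero denominator, reading $a/0$ as $+\infty$, $0$ or $-\infty$ according to the sign of $a$. If $M\succ0$ and $\Lambda=MH$, then $\tilde Xg_{\Lambda,M}$ is the projection of $HF$, in the metric $M$, on the set $\{\tilde X(y-\mu):y\in\mathcal Y\}$ of possible scores.

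**Theorem 3.** *There is a balanced $g$ such that $\tilde Xg$ is a weak $L^2$ limit of scores $\tilde Xg_{\Lambda,M}$. If $X$ gives no mass to any hyperplane and $E(Y\mid Q)$ is almost surely interior to $\mathcal Y$, then some $g=g_{\Lambda,M}$ with $M\neq0$ is itself balanced. In either case,*
$$
R_g+E\{(Lg-J^{-1}h_{\rm mat})^{\otimes2}\}\preceq R(h_{\rm mat})\preceq\Sigma_{\rm lab}. \tag{5}
$$

With $F=F_{\rm san}$, this single imputation is at least as good for each contrast as SAN tuned for that contrast alone. Its improvement in trace over matrix tuning is at least
$$
D=E\min_{s\in\mathbb R}\|sL-J^{-1}h_{\rm mat}\|^2, \tag{6}
$$
which is positive unless $h_{\rm mat}$ is score-aware. The moment bound for $F$ is not contradicted, because the entries of $\tilde Xg$ need not lie in the span of $F$. The family (4) has $p(p+1)/2$ more parameters than matrix tuning.

To state optimality, hold the functions $\mu$ and $F$ fixed. Let $\mathcal P$ contain all laws with $Y\in\mathcal Y$ and square integrable $\psi$ that share the true law of $Q$ and the true value of $E(\psi F^\top)$. These laws have the same $\theta^*$, $J$ and $h_{\rm mat}$. Let $\Delta^\circ(P)$ be the oracle gain $\Sigma_{\rm lab}-R_{g^\circ}$ under $P\in\mathcal P$.

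**Corollary 2.** *Let $g$ be balanced.*

*(i) For every real function $\Phi$ that is nondecreasing in the positive semidefinite order,*
$$
\Phi(\Sigma_{\rm lab}-R_g)\ge\inf_{P\in\mathcal P}\Phi\{\Delta^\circ(P)\}.
$$
*No choice of predicted scores guarantees a larger value throughout $\mathcal P$, even if it may depend on $P$.*

*(ii) If $g^\circ=\tilde X^\top\Lambda F/\tilde X^\top M\tilde X$ for some $\Lambda$ and $M\succeq0$, with an almost surely positive denominator, then $g=g^\circ$.*

Part (ii) covers $g^\circ\in\mathcal V$, the case in which SAN is efficient. For $F=F_{\rm san}$ it also allows the spline coefficients to be quadratic functions of $X$.

The second condition in (3) uses information about the labels beyond $E(\psi F^\top)$. Some such information is necessary.

**Proposition 2.** *Consider linear regression with $\mathcal Y=\mathbb R$, a cubic basis with $K=4$, and $F=F_{\rm san}$. Suppose that $Q$ is bounded and has a density, and that $f$ has a nonzero coefficient in $S$. If one function $g$ satisfies $R_g\preceq\Sigma_{\rm lab}$ under every law in $\mathcal P$, then $g\in\mathcal V$.*

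In this setting, a harmless imputation built only from the law of $Q$ and the moments of matrix tuning is subject to Theorem 2(ii), whatever its functional form.

### 4.2 Estimation and inference

The imputation can be learned without solving (3). Suppose first that $\mu$ and $F$ are given and that $\mathcal Y$ is bounded. Start from $\Lambda_1=0$ and $M_1=0$. For labelled observations $i=1,\dots,m$, put $g_i=g_{\Lambda_i,M_i}$ and $e_i=r_i-g_i(Q_i)$, and update
$$
\Lambda_{i+1}=\Lambda_i+e_i\tilde X_iF_i^\top,\qquad M_{i+1}=\big[M_i-e_i\,g_i(Q_i)\tilde X_i\tilde X_i^\top\big]_+ . \tag{7}
$$
The output is $\bar g=m^{-1}\sum_{i=1}^mg_i$. The recursion has no step size and inverts no matrix. Let $B$ be the supremum of
$$
|y-y'|\,\|\tilde X\|\,\{\|F\|^2+(y'-\mu)^2\|\tilde X\|^2\}^{1/2}
$$
over $y,y'\in\mathcal Y$ and the support of $Q$. Population quantities involving $\bar g$, such as $\delta(\bar g)$ and $R_{\bar g}$, are computed for a new observation with $\bar g$ held fixed.

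**Theorem 4.** *For any fixed functions $\mu$ and $F$, every law and every $m\ge1$,*
$$
E\{\delta(\bar g)^2\}\le 4B^2/m .
$$

The dimension enters only through $B$. For fixed $p$, a universally consistent regression estimator would eventually reach $g^\circ$, but at no guaranteed rate. Proposition 1 and Theorem 4 give (5) with an explicit error for every regression function.

In practice $\mu$ and $F$ are estimated. Take $F=F_{\rm san}$, with any further fixed bounded features appended. Fit both GLMs on $m$ labelled observations, and run (7) on another $m$ with the fitted $\mu$ and $F$. Let $\mathbb E_n'$ average over the remaining $n-2m$ labelled observations. With $\hat h=(1-\rho_n)\tilde X\bar g$, define
$$
\hat\theta=\hat\theta_{\rm lab}+\hat J^{-1}(\mathbb E_N-\mathbb E_n')\hat h,\qquad
\hat\Sigma=\hat J^{-1}\Big\{\hat V_n'(\hat\psi-\hat h)+\frac nN\hat V_N(\hat h)\Big\}\hat J^{-1}.
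$$
Here $\hat\psi$ is the score at $\hat\theta_{\rm lab}$, and $\hat V_n'$ and $\hat V_N$ are the corresponding empirical covariances.

**Assumption 1.**

(i) The interval $\mathcal Y$ and the vector $\{1,\tau(f),X\}$ are bounded, and this vector has a nonsingular second moment matrix.

(ii) The function $A$ is three times continuously differentiable on $\mathbb R$ with $A''>0$, and both population score equations have solutions.

(iii) The basis $b$ is fixed, and is extended as a constant beyond each boundary knot.

(iv) The matrix $E\{\operatorname{var}(Y\mid Q)\tilde X\tilde X^\top\}$ is nonsingular.

No eigenvalue condition is placed on the features, and $\bar g$ need not converge.

**Theorem 5.** *Suppose that Assumption 1 holds, $m\to\infty$ and $m/n\to0$. Let $\Sigma_n=\Sigma(\tilde X\bar g)$.*

*(i) We have $\hat\Sigma-\Sigma_n=o_P(1)$, and $\sqrt n\,\hat\Sigma^{-1/2}(\hat\theta-\theta^*)$ converges in distribution to $\mathcal N(0,I_p)$.*

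*(ii) With $D$ as in (6),*
$$
\Sigma_n\preceq\Sigma(h_{\rm mat})+O_P(m^{-1/2})I_p,\qquad
\operatorname{tr}\Sigma_n\le\operatorname{tr}\Sigma(h_{\rm mat})-(1-\rho)D+O_P(m^{-1/2}).
$$

*(iii) Under the condition of Corollary 2(ii), $\Sigma_n$ converges in probability to the oracle covariance $\Sigma(\tilde Xg^\circ)$.*

## 5 Numerical illustrations

The following are exact calculations for $\rho=0$. We have not studied the small-sample behaviour of (7) by simulation.

The table evaluates Corollary 1 for the standardized trace, and Theorem 2 when no standard error may grow by more than 5%. The simulations of Lu et al. (2026) have $p=6$.

| $p$ | 2 | 6 | 20 | 100 |
|---|---|---|---|---|
| Worst variance ratio | 1.46 | 2.97 | 7.49 | 30.25 |
| Guaranteed share of the gain, $\kappa=1.05$ | 42% | 13% | 5.7% | 2.2% |

The improvement over matrix tuning can be arbitrarily large. Let $p\ge4$, and let $X_1,\dots,X_{p-1},\xi$ be independent random signs. Let $f$ be independent of them and uniform with mean zero and variance one. Consider linear regression with
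$$
Y=X_1+f(a+X_1X_2)+\sigma\xi,\qquad a\neq0,\ \sigma>0 .
$$
Then $J=I_p$, $\mu=X_1$ and $S=X_1+af$, so $f\in\mathcal V$. For $j\ge3$, the score for the coefficient of $X_j$ is $aX_jf+X_jX_1X_2f+\sigma X_j\xi$. The first term is in the span of $F_{\rm san}$, and the other two are orthogonal to it. Corollary 2(ii) applies with denominator one.

The asymptotic variances for this coefficient are therefore $1+a^2+\sigma^2$ with labels only, $1+\sigma^2$ with matrix tuning, and $\sigma^2$ with ratio imputation. For $a=\sigma=0.3$ they are $1.18$, $1.09$ and $0.09$.

## Supplementary material

Section S1 proves the results of Section 3, and Section S2 those of Section 4.

## S1 Proofs for trace tuning

Put $\langle g,g'\rangle_W=\operatorname{tr}\{W\operatorname{cov}(Lg,Lg')\}$. This is an inner product: if $\tilde Xg$ is constant, then $g$ and $gX$ are constant, so $g=0$. The function $g_W$ is the orthogonal projection of $r$ on $\mathcal V$.

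Given $\Sigma\succ0$ and $R\succeq0$, let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\Sigma^{-1/2}R\Sigma^{-1/2}$, with eigenvalues $s_i^2$ and $s_i\ge0$. With $v_i=\Sigma^{1/2}u_i$,
$$
\Sigma=\sum_iv_iv_i^\top,\qquad R=\sum_is_i^2v_iv_i^\top,\qquad \Sigma\#R=\sum_is_iv_iv_i^\top .
$$
Writing $w_i=v_i^\top Wv_i$, inequality (2) becomes
$$
\sum_iw_i(s_i-\tfrac12)^2\le\tfrac14\sum_iw_i=\tfrac14\operatorname{tr}(W\Sigma). \tag{S1}
$$

### S1.1 Proof of Theorem 1

*Step 1: necessity.* Let $e=r-g_W$ and $C=\operatorname{cov}(Lr,Le)$. Since $E(Lr)=0$, we have $C=E(LL^\top re)$, which is symmetric. The relation $\langle e,r-e\rangle_W=0$ gives $\operatorname{tr}(WR)=\operatorname{tr}(WC)$.

The covariance of $(Lr,Le)$ is positive semidefinite, so $C\Sigma^{-1}C\preceq R$. For $C_0=\Sigma^{-1/2}C\Sigma^{-1/2}$ this reads $C_0^2\preceq\Sigma^{-1/2}R\Sigma^{-1/2}$. The square root is operator monotone, and hence
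$$
C_0\preceq(C_0^2)^{1/2}\preceq(\Sigma^{-1/2}R\Sigma^{-1/2})^{1/2}.
$$
Thus $C\preceq\Sigma\#R$, which proves (2).

*Step 2: reduction to generic $R$.* For part (ii) we may perturb $R$ arbitrarily slightly. Moving each $s_i$ a small fraction of the way to $1/2$ makes (S1) strict and all $s_i$ positive. Write $(1,0,\dots,0)^\top=\sum_ia_iv_i$. After a small rotation of the $u_i$, every $a_i$ is nonzero. Put
$$
\alpha=\frac{\sum_iw_is_i^2}{\sum_iw_is_i}\in(0,1),\qquad \omega_i=1-2\alpha s_i+s_i^2>0,\qquad\beta_i=\frac{1-\alpha s_i}{\omega_i}.
$$
The sum $\sum_ia_i^2\beta_i/\omega_i$ is a rational function of $(s_1,\dots,s_p)$ that is positive at $(\frac12,\dots,\frac12)$. A last small perturbation therefore makes it nonzero.

*Step 3: the law.* Define $\tilde x_1,\dots,\tilde x_p$ by $\tilde x_i^\top(a_jv_j)=1(i=j)$. Summing over $j$ shows that each $\tilde x_i$ has first coordinate one. Let $\tilde X=\tilde x_i$ with probability $\pi_i=\sigma^2a_i^2/\omega_i$, where $\sigma^2$ makes the probabilities sum to one. For linear regression, $J(a_iv_i)=\pi_i\tilde x_i$. Hence, in group $i$,
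$$
L=a_iv_i/\pi_i,\qquad \pi_iLL^\top=(\omega_i/\sigma^2)\,v_iv_i^\top. \tag{S2}
$$

Let $f$ be uniform with mean zero and variance $\sigma^2$, and let $\xi$ be a random sign, with $X$, $f$ and $\xi$ independent. For $\varepsilon>0$, set $Y=\varepsilon X_1+r$, where
$$
r=\beta_if+\sigma s_i(1-\alpha^2)^{1/2}\xi/\omega_i\quad\text{in group }i.
$$
Then $\mu=E(Y\mid X)=\varepsilon X_1$ and $S=\varepsilon X_1+\gamma f$, where $\gamma=\sum_i\pi_i\beta_i\ne0$. In group $i$, $r$ has variance $\sigma^2/\omega_i$ and covariance $\sigma^2\beta_i$ with $f$. By (S2), for every real $z$,
$$
R_{zf}=\sum_i\big[\{1+z(\alpha s_i-1)\}^2+z^2s_i^2(1-\alpha^2)\big]v_iv_i^\top. \tag{S3}
$$
Taking $z=0$ and $z=1$ gives $\Sigma_{\rm lab}=\Sigma$ and $R_f=R$.

*Step 4: the projection.* Place the interior knots inside the support of $\gamma f$ and the boundary knots strictly outside it. For $\varepsilon>0$, the space $\mathcal V$ equals
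$$
\mathcal V_\varepsilon=\operatorname{span}\{X_1,b_1(\varepsilon X_1+\gamma f),\dots,b_K(\varepsilon X_1+\gamma f)\}.
$$
These generators converge uniformly as $\varepsilon\to0$. They are linearly independent at $\varepsilon=0$, because $X_1$ is nonconstant and independent of $f$. So $g_W$ converges to the projection of $r$ on $\mathcal V_0$, and it remains to show that this projection is $f$.

Linear functions are splines, so $f\in\mathcal V_0$. Since $E(r-f\mid X)=0$, we have $\langle r-f,X_1\rangle_W=0$. For any bounded $\varphi$, (S2) gives
$$
\langle r-f,\varphi(f)\rangle_W=\frac{E\{f\varphi(f)\}}{\sigma^2}\sum_iw_i\omega_i(\beta_i-1)=\frac{E\{f\varphi(f)\}}{\sigma^2}\sum_iw_i(\alpha s_i-s_i^2)=0 .
$$
Thus $r-f$ is orthogonal to $\mathcal V_0$. ∎

### S1.2 Proof of Corollary 1

The largest ratio of standard deviations is $\max_is_i$. Since $w_i\ge\lambda_{\min}(W\Sigma)$, (S1) gives the stated upper bound. To attain it, let $u_1$ be an eigenvector of $\Sigma^{1/2}W\Sigma^{1/2}$ for its smallest eigenvalue. Put $s_i=1/2$ for $i\ge2$, choose $s_1>1/2$ to give equality in (S1), and apply Theorem 1(ii). The ratio of the trace to the smallest eigenvalue is at least $p$, with equality exactly when all eigenvalues coincide.

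For $W=I_p$, write $v_{ij}$ for coordinate $j$ of $v_i$. The triangle inequality gives
$$
R_{jj}^{1/2}\le\tfrac12\Sigma_{jj}^{1/2}+\Big\{\sum_i(s_i-\tfrac12)^2v_{ij}^2\Big\}^{1/2}.
$$
Now use $v_{ij}^2\le w_i$ and (S1). For diagonal $\Sigma$, the preceding choice of the $s_i$, with $u_1$ the $j$th coordinate vector, gives equality. ∎

### S1.3 Proof of Theorem 2

(i) Take $W=\Sigma_{\rm lab}^{-1}$ and $g=tg_W$. Orthogonality gives $G(g)=t(2-t)G_{\max}$. Since $r-g=(1-t)r+t(r-g_W)$, Corollary 1 bounds every ratio of standard deviations by $1+t(\sqrt p-1)/2\le\kappa$.

(ii) Use the construction of Section S1.1 with $\Sigma=W=I_p$, with $s_1$ close to $(1+\sqrt p)/2$ and the other $s_i$ close to $1/2$. Then $\alpha$ is close to one and $\alpha s_1>1$. Also, $G(f)=p-\sum_is_i^2$ is close to $(p-\sqrt p)/2$, and $G_{\max}\to G(f)$ as $\varepsilon\to0$.

Let $g_\varepsilon\in\mathcal V_\varepsilon$ satisfy the constraint. Its coefficients are bounded, because the limiting Gram matrix is nonsingular. Any limit point $g_0\in\mathcal V_0$ satisfies $R_{g_0}\preceq\kappa^2I_p$.

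Write $g_0=zf+g'$ with $E(fg'\mid X)=0$. This is possible because $g_0$ is additive in the independent variables $X_1$ and $f$. Then $\operatorname{cov}\{L(r-zf),Lg'\}=0$, so $R_{g_0}\succeq R_{zf}$. Consequently
$$
G(g_0)\le G(zf)=z(2-z)G(f),
$$
and (S3) gives $z\le(\kappa-1)/(\alpha s_1-1)$. This bound tends to $2(\kappa-1)/(\sqrt p-1)$ as the $s_i$ approach their target values. The function $z(2-z)$ increases up to its maximum at $z=1$, and the claim follows.

To obtain a density, add to $X$ an independent vector uniform on $[-\varepsilon,\varepsilon]^{p-1}$ before forming $Y=\varepsilon X_1+r$. The formulas for $\mu$ and $S$ are unchanged, and all moments have the same limits as $\varepsilon\to0$. The same argument applies. ∎

## S2 Proofs for ratio imputation

Equip pairs $(\Lambda,M)$, with $M$ symmetric, with the Frobenius inner product. The cone $\mathcal K=\{(\Lambda,M):M\succeq0\}$ has polar cone $\mathcal K^\circ=\{(0,M):M\preceq0\}$. Let $\mathcal B=\{w\in\mathcal K:\|w\|\le1\}$ and
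$$
u(g)=(r-g)\big(\tilde XF^\top,\,-g\tilde X\tilde X^\top\big),\qquad U(g)=(U_1,U_2)=E\,u(g).
$$
Then
$$
\delta(g)=\operatorname{dist}\{U(g),\mathcal K^\circ\}=\max_{w\in\mathcal B}\langle w,U(g)\rangle. \tag{S4}
$$
For $w=(\Lambda,M)\in\mathcal K$ and $g=g_{\Lambda,M}$, we have the pointwise inequality
$$
\langle w,u(g)\rangle=(r-g)(\tilde X^\top\Lambda F-g\,\tilde X^\top M\tilde X)\le0. \tag{S5}
$$
Indeed, the second factor is positive only if $\mu+g$ is the upper endpoint of $\mathcal Y$, and negative only if it is the lower endpoint.

Let $\mathcal L=\{\tilde X^\top\Lambda F:\Lambda\in\mathbb R^{p\times q}\}$ denote the finite-dimensional space of numerators.

### S2.1 Proof of Proposition 1

Since $\psi-h=\tilde X(r-g)+(\tilde Xg-h)$ has mean zero,
$$
\operatorname{cov}(\psi-h)=E[\{\tilde X(r-g)\}^{\otimes2}]+E\{(\tilde Xg-h)^{\otimes2}\}-2U_2-U_1H^\top-HU_1^\top .
$$
The first term dominates $\operatorname{cov}\{\tilde X(r-g)\}$. Also, $U_2\preceq\delta(g)I_p$ and $\|U_1\|\le\delta(g)$. Multiplying on both sides by $J^{-1}$ gives the result. ∎

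### S2.2 Proof of Theorem 3

*Step 1: an approximate solution.* For $\varepsilon>0$ and $w=(\Lambda,M)\in\mathcal B$, let $g^w=g_{\Lambda,M+\varepsilon I_p}$. Clipping cannot increase the distance to $r$, so
$$
\|\tilde X(r-g^w)\|\le\|\psi\|+\|F\|/\varepsilon .
$$
By dominated convergence, $w\mapsto U(g^w)$ is continuous. Consider the map that sends $w$ to the projection of $w+U(g^w)$ on $\mathcal B$. By Brouwer's theorem it has a fixed point $w_\varepsilon=(\Lambda_\varepsilon,M_\varepsilon)$.

Write $g_\varepsilon=g^{w_\varepsilon}$. The fixed-point property means that $w_\varepsilon$ maximizes $\langle w,U(g_\varepsilon)\rangle$ over $\mathcal B$. Applying (S5) to $(\Lambda_\varepsilon,M_\varepsilon+\varepsilon I_p)$ gives
$$
\delta(g_\varepsilon)=\langle w_\varepsilon,U(g_\varepsilon)\rangle\le\varepsilon E\{\|\tilde X\|^2(r-g_\varepsilon)g_\varepsilon\}\le\varepsilon E\|\psi\|^2/4 .
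$$

*Step 2: passage to the limit.* Taking $w=(0,I_p/\sqrt p)$ in (S4) gives
$$
E\{\|\tilde X\|^2(g_\varepsilon^2-rg_\varepsilon)\}\le\sqrt p\,\delta(g_\varepsilon).
$$
Hence, as $\varepsilon\to0$, $g_\varepsilon$ is bounded in the Hilbert space of functions of $Q$ with squared norm $E\|\tilde Xg\|^2$. Along a subsequence it converges weakly to some $g$.

For $w\in\mathcal B$, the functional $\langle w,U(\cdot)\rangle$ is continuous, and it is convex because $M\succeq0$. By (S4), $\delta$ is weakly lower semicontinuous, so $\delta(g)=0$. The set $\{g:\mu+g\in\mathcal Y\}$ is closed and convex, and therefore weakly closed. Thus $g$ is balanced, and (5) follows from Proposition 1.

*Step 3: the form of the limit.* Assume the two additional conditions. Divide $\nu_\varepsilon=\tilde X^\top\Lambda_\varepsilon F$ and $M_\varepsilon+\varepsilon I_p$ by $E|\nu_\varepsilon|+\operatorname{tr}(M_\varepsilon+\varepsilon I_p)$. This leaves $g_\varepsilon$ unchanged. Since $\mathcal L$ is finite-dimensional, along a further subsequence the numerators converge almost surely to some $\nu=\tilde X^\top\Lambda F$, and the matrices converge to some $M\succeq0$. The limits satisfy $E|\nu|+\operatorname{tr}M=1$.

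On any event where $g_\varepsilon$ converges almost surely, its limit is finite by Fatou's lemma and equals the weak limit $g$.

Suppose that $M=0$. Then $\mu+g$ is the upper endpoint of $\mathcal Y$ on $\{\nu>0\}$ and the lower endpoint on $\{\nu<0\}$. Since $E(Y\mid Q)$ is interior and $E|\nu|=1$,
$$
E\{(r-g)\nu\}=E\{(g^\circ-g)\nu\}<0,
$$
contradicting (3). Hence $M\ne0$. The hyperplane condition now gives $\tilde X^\top M\tilde X>0$ almost surely, so $g=g_{\Lambda,M}$. ∎

### S2.3 Proof of Corollary 2

(i) Let $P$ be the law of $(\mu+g,Q)$. By the first condition in (3), $P\in\mathcal P$, and $\Delta^\circ(P)=\operatorname{cov}(Lg)$. For binary outcomes, a Bernoulli outcome with conditional mean $\mu+g$ has the same two properties. Proposition 1 with $h=0$ gives $\Sigma_{\rm lab}-R_g\succeq\Delta^\circ(P)$, which proves the inequality. Conversely, under any law the gain of any predicted score is dominated by the oracle gain.

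(ii) With $w=(\Lambda,M)$, conditioning on $Q$ and using (S4) shows that, for any $g$,
$$
E\{\tilde X^\top M\tilde X\,(g^\circ-g)^2\}=\langle w,U(g)\rangle\le\|w\|\,\delta(g). \tag{S6}
$$
The right-hand side vanishes when $g$ is balanced. ∎

### S2.4 Proof of Proposition 2

Let $v(Q)$ be square integrable and orthogonal to $\mathcal L$. For every real $z$, replacing $Y$ by $Y+zv$ gives a law in $\mathcal P$. This adds $2zE(LL^\top gv)$ to
$$
\Sigma_{\rm lab}-R_g=2E(LL^\top rg)-\operatorname{cov}(Lg).
$$
The result is positive semidefinite for all $z$, so $E(\tilde X\tilde X^\top gv)=0$. As $v$ is arbitrary, both $g$ and $\|X\|^2g$ belong to $\mathcal L$.

The elements of $\mathcal L$ have the form $q_*(X)\mu+\sum_{k=0}^3q_k(X)S^k$, where $q_*$ and the $q_k$ are polynomials of degree at most two. Since $(S,X)$ has a density, polynomials in $(S,X)$ that agree almost surely are identical.

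Write $g=\sum_{k=0}^3c_k(X)S^k$. For $k\ge1$, the polynomial $\|X\|^2c_k$ has degree at most two, so $c_k$ is constant. Also $\|X\|^2c_0=q_*\mu+q_0$, so $c_0$ is affine. Comparing cubic terms shows that the linear part of $c_0$ vanishes wherever that of $\mu$ does. Thus $c_0\in\operatorname{span}\{1,\mu\}$, and $g\in\mathcal V$. ∎

### S2.5 Proof of Theorem 4

Let $w_i=(\Lambda_i,M_i)$, and let $u_i$ be $u(g_i)$ evaluated at observation $i$. Then $\|u_i\|\le B$, and (7) says that $w_{i+1}$ is the projection of $w_i+u_i$ on $\mathcal K$. By (S5),
$$
\|w_{i+1}\|^2\le\|w_i+u_i\|^2\le\|w_i\|^2+B^2,
$$
so $\|w_{m+1}\|\le B\sqrt m$. Each residual $w_i+u_i-w_{i+1}$ lies in $\mathcal K^\circ$, and hence so does their sum $\sum_iu_i-w_{m+1}$. Therefore
$$
\operatorname{dist}\Big(m^{-1}\sum_iu_i,\ \mathcal K^\circ\Big)\le B/\sqrt m .
$$

The function $g_i$ depends only on earlier observations. Thus the $u_i-U(g_i)$ are martingale differences, and
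$$
E\Big\|m^{-1}\sum_i\{u_i-U(g_i)\}\Big\|^2\le B^2/m .
$$
Finally, with the expectation taken over a new observation,
$$
U(\bar g)-m^{-1}\sum_iU(g_i)=\Big(0,\ -m^{-1}\sum_iE\{(g_i-\bar g)^2\tilde X\tilde X^\top\}\Big)\in\mathcal K^\circ .
$$
Adding an element of $\mathcal K^\circ$ cannot increase the distance to $\mathcal K^\circ$. Minkowski's inequality now gives $\{E\delta(\bar g)^2\}^{1/2}\le2B/\sqrt m$. ∎

### S2.6 Proof of Theorem 5

Under Assumption 1, both GLM criteria are smooth and convex, with bounded data and nonsingular population Hessians. Their minimizers are therefore consistent and asymptotically linear (van der Vaart, 1998, Chapter 5). In particular,
$$
\hat\theta_{\rm lab}-\theta^*=J^{-1}\mathbb E_n\psi+o_P(n^{-1/2}),\qquad \hat J=J+o_P(1),
$$
and the two pilot fits have errors $O_P(m^{-1/2})$. Since $b$ is Lipschitz, the fitted $\mu$ and $F$ have uniform errors $O_P(m^{-1/2})$. With probability tending to one, $\bar g$ and the constant $B$ for the fitted functions are bounded by a fixed number. We work on this event.

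(i) Since $m/n\to0$, we have $(\mathbb E_n-\mathbb E_n')\psi=o_P(n^{-1/2})$. Given the $2m$ pilot observations, $\hat h$ is a fixed bounded function, so $(\mathbb E_N-\mathbb E_n')\hat h=O_P(n^{-1/2})$. Hence
$$
\sqrt n(\hat\theta-\theta^*)=J^{-1}\sqrt n\,\{\mathbb E_n'(\psi-\hat h)+\mathbb E_N\hat h\}+o_P(1).
$$
Conditionally on the pilot observations, the leading term is a sum of independent centred vectors, each of norm $O(n^{-1/2})$. Its covariance is $\Sigma_n+o(1)$. The matrices $\Sigma_n$ are bounded, and
$$
\Sigma_n\succeq E\{\operatorname{var}(Y\mid Q)LL^\top\}\succ0 .
$$
The Lindeberg–Feller theorem, applied conditionally, shows that $\sqrt n\,\Sigma_n^{-1/2}(\hat\theta-\theta^*)$ is asymptotically standard normal. Chebyshev's inequality, also applied conditionally, and the uniform convergence of $\hat\psi$ to $\psi$ give $\hat\Sigma-\Sigma_n=o_P(1)$. Part (i) follows.

(ii) Apply Theorem 4 conditionally on the pilot fits. Replacing the fitted $\mu$ and $F$ by their population values changes $U(\bar g)$ by $O_P(m^{-1/2})$. Thus $\delta(\bar g)=O_P(m^{-1/2})$. Both inequalities follow from (1) and Proposition 1 with $h=h_{\rm mat}$, since $E\|L\bar g-J^{-1}h_{\rm mat}\|^2\ge D$.

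(iii) By (S6) and boundedness, there is a constant $c$ such that, for every $\eta>0$,
$$
E(g^\circ-\bar g)^2\le\|w\|\,\delta(\bar g)/\eta+c\,P(\tilde X^\top M\tilde X\le\eta).
$$
Letting $n\to\infty$ and then $\eta\to0$ gives $E(g^\circ-\bar g)^2=o_P(1)$. Hence $\Sigma_n\to\Sigma(\tilde Xg^\circ)$ in probability. ∎
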